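# Simultaneous Targeted Learning Inference for Exponentially Many Adaptive Designs under Entrywise Variance Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment runs one design, but its data can be used to evaluate many. Zhang, Hudson, Petersen and van der Laan (2024) proved that a targeted maximum likelihood estimator (TMLE) of the value of one counterfactual adaptive design, at one time, is asymptotically normal. For the same estimator and estimand, we prove a joint Gaussian approximation over $J$ pairs of designs and interim looks, and obtain simultaneous confidence bands. Under rate versions of their assumptions, the result holds for design values when $\log J=o(n^{1/2})$ and for contrasts when $\log J=o(n^{1/3})$. Both ranges are sharp. The conditional covariances need to stabilize only entry by entry. This rests on a new Gaussian approximation for bounded martingales, which removes a semidefinite-order condition that Belloni and Oliveira (2018) were unable to avoid.

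## 1 Introduction

### 1.1 Overview

An experimenter choosing among adaptive designs wants to know how participants would have fared under each. Zhang et al. (2024) formalize this with a history-dependent estimand, estimate it by TMLE, and repeatedly select the candidate with the best lower confidence bound. Their main result, Theorem 5, gives a normal limit for a prespecified candidate at a prespecified time. Selection, however, involves all candidates at once. A library that crosses surrogates, covariate subsets and tuning parameters can be much larger than the sample, and its members are strongly correlated.

The obstacle to a joint theorem is that the conditional covariance matrix $V$ of the scores is random. The standard remedy adds Gaussian noise until $V$ reaches a deterministic matrix that dominates it in the semidefinite order. In a large library, every entry of $V$ can stabilize at a polynomial rate while every such dominating matrix has a diverging diagonal (Proposition 2).

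We make three contributions.

First, we prove a Gaussian approximation for maxima of bounded martingales that requires only entrywise closeness of $V$ to a deterministic matrix. Its dependence on the dimension is logarithmic, and the covariance may be singular (Theorem 1).

Second, we deduce joint asymptotic normality of the TMLEs across designs and looks (Theorem 3). The case $J=1$ contains the theorem of Zhang et al. With a consistent outcome regression, a multiplier bootstrap gives bands with asymptotically exact simultaneous coverage.

Third, we determine how large the library may be. For contrasts, the range is the familiar $\log J=o(n^{1/3})$. For design values it extends to $\log J=o(n^{1/2})$, because all their scores load positively on the same outcome noise. Neither range can be enlarged, even in a non-adaptive trial (Proposition 1).

### 1.2 Related Work

**Inference after adaptive experiments.** Hadad et al. (2021) and Bibaut et al. (2021) reweight scores to obtain normal limits for a fixed policy. Whitehouse et al. (2026) treat the value of policy improvement. Zhang and van der Laan (2025) and Shen et al. (2026) study efficiency for scalar targets. Waudby-Smith et al. (2024) give confidence sequences for time-varying policy values without any stabilization. Those sequences can be combined by a union bound, which ignores correlation and does not give exact coverage. Imbens et al. (2026) monitor many adaptively sampled arms. Our targets are many correlated designs, each of which learns from the data.

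**High-dimensional Gaussian approximation.** Approximation of maxima by log-sum-exp smoothing, and the multiplier bootstrap for maxima, were developed by Chatterjee (2005) and Chernozhukov et al. (2013, 2017). Chernozhukov et al. (2026) obtain the optimal dimension dependence for independent summands with arbitrary covariance. Su and Sun (2026) obtain optimal orders for martingales, including matching bounds at every tolerance in fixed dimension. They also work with a pair of comparison functions. The term $b\log(ed)$ in Theorem 1 is of the order found in these works, and we do not claim it as new. We give a proof because we need it for functions that are not Gaussian smoothings of a maximum.

**Martingales with random covariation.** Variance completion goes back to Dvoretzky (1972), and smoothing by the remaining variance is used by Bolthausen (1982). In high dimensions, Cattaneo et al. (2025) control $V$ in spectral norm. Wu et al. (2026) assume a deterministic $V$ and relax this by completion. Belloni and Oliveira (2018) assume both entrywise closeness and a semidefinite upper bound. Their Remark 1 raises the possibility of dropping the latter and reports that they could not do so. We know of no earlier bound that does this with logarithmic dependence on the dimension.

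Section 2 gives the setup, Section 3 the main results, and Section 4 their sharpness. Section 5 concludes. Proofs are in the appendices.

## 2 Evaluating a Library of Adaptive Designs

### 2.1 Statistical Setup

**Data structure.** Participant $i$ has covariates $W_i$, treatment $A_i\in\{0,1\}$, a vector of surrogates $S_i$, and a primary outcome $Y_i\in[0,1]$. Let $\mathcal F_i$ be generated by the complete records of the first $i$ participants, including outcomes not yet revealed. The covariates are i.i.d. with law $Q_W$, and $(W_l)_{l>i}$ is independent of $\mathcal F_i$. Given $(\mathcal F_{i-1},W_i,A_i)$, the law of $(S_i,Y_i)$ depends only on $(A_i,W_i)$. Write $\bar Q_0(a,w)=\mathbb E(Y\mid a,w)$.

**Adaptive randomization.** Given $(\mathcal F_{i-1},W_i)$, treatment is drawn from a known $g_{0,i}(\cdot\mid W_i)$. Candidate $j$ would have used $g_{j,i}(\cdot\mid W_i)$. These functions are computed from the data visible at enrollment, so they are $\mathcal F_{i-1}$-measurable under any pattern of delays.

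**Designs and looks.** An index $j\le J$ specifies a candidate and a look at which the first $n_j$ primary outcomes are available. The $n_j$ are nonrandom, and $n\le n_j\le\kappa n$ for a constant $\kappa$. Put $N=\max_jn_j$ and $L=\log(eJ)$. Everything except named constants may depend on $n$.

For vectors and matrices, $\|\cdot\|$ is the largest absolute entry, and $\max(x)=\max_jx_j$. We write $d_K(Z,Z')$ for the supremum of $|\mathbb P(Z\in R)-\mathbb P(Z'\in R)|$ over axis-parallel rectangles $R$.

### 2.2 Targeted Maximum Likelihood Estimation

The estimand of Zhang et al. (2024) is
$$\Psi_j=\frac1{n_j}\sum_{i\le n_j}\sum_a g_{j,i}(a\mid W_i)\,\bar Q_0(a,W_i).$$
Let $w_{ij}=(g_{j,i}/g_{0,i})(A_i\mid W_i)$. Their TMLE updates an initial regression to a fit $\bar Q_j^*$ satisfying
$$\sum_{i\le n_j}w_{ij}\{Y_i-\bar Q_j^*(A_i,W_i)\}=0.\tag{1}$$
Substituting $\bar Q_j^*$ for $\bar Q_0$ gives $\hat\Psi_j$. We study the vector $U$ with entries $U_j=\sqrt{n_j}(\hat\Psi_j-\Psi_j)$.

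### 2.3 Simultaneous Bands

Let $\Lambda$ be a nonrandom matrix with $J$ columns and at most $J^2$ rows, each of $\ell_1$ norm at most 2. The identity gives design values, and differences of unit vectors give contrasts at a common look. Define
$$\hat D_{ij}=1\{i\le n_j\}\,n_j^{-1/2}w_{ij}\{Y_i-\bar Q_j^*(A_i,W_i)\},\qquad \hat\sigma_k^2=\sum_i(\Lambda\hat D_i)_k^2 .$$
Draw independent fair signs $e_i$. Let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of
$$T^e=\max_k\Big|\sum_ie_i(\Lambda\hat D_i)_k\Big|\Big/\hat\sigma_k .$$
For $\Lambda=I$, the band is $\hat\Psi_j\pm\hat c\,\hat\sigma_j/\sqrt{n_j}$.

## 3 Theoretical Analysis of TMLE

For a $[0,1]$-valued function $f$, put
$$\xi_{ij}(f)=w_{ij}\{Y_i-f(A_i,W_i)\}+\sum_ag_{j,i}(a\mid W_i)(f-\bar Q_0)(a,W_i).$$
For nonrandom $f$, this has mean zero given $(\mathcal F_{i-1},W_i)$. Equation (1) gives $U_j=n_j^{-1/2}\sum_{i\le n_j}\xi_{ij}(\bar Q_j^*)$.

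Fix nonrandom $[0,1]$-valued functions $\bar Q_{1,j}$, which need not equal $\bar Q_0$. As in Zhang et al., we decompose
$$U=M_1+M_2,\qquad M_1=\sum_{i\le N}X_i^0,\qquad X^0_{ij}=1\{i\le n_j\}\,n_j^{-1/2}\xi_{ij}(\bar Q_{1,j}).$$
The martingale $M_1$ has predictable covariation $V=\sum_i\mathbb E(X_i^0X_i^{0\top}\mid\mathcal F_{i-1})$.

**Assumption 1 (Positivity).** There is a constant $\zeta>0$ such that $g_{0,i}\ge\zeta$ for all $i$.

**Assumption 2 (Entrywise stabilization).** For a nonrandom covariance matrix $\Sigma$ and numbers $\delta_n\in(0,1]$, we have $\mathbb P(\|V-\Sigma\|\le\delta_n)\to1$.

This assumption does not require any randomization function to converge. When they do converge, the following alternative can be less demanding.

**Assumption 2′ (Convergent designs).** Each $\bar Q_{1,j}$ equals $\bar Q_0$. There are nonrandom randomization functions $\tilde g_{j,i}$, with $\tilde g_{0,i}\ge\zeta$, such that with probability tending to one
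$$\max_{0\le j\le J}\frac1n\sum_{i\le N}\int(g_{j,i}-\tilde g_{j,i})^2(1\mid w)\,dQ_W(w)\le\eta_n^2 .$$
In this case $\Sigma$ denotes the matrix $V$ computed with every $g$ replaced by $\tilde g$.

The first term is handled by a general result, proved in Appendix A.

**Theorem 1 (Gaussian approximation under entrywise stabilization).** *Let $X_1,\dots,X_N$ be martingale differences in $\mathbb R^d$ with $\|X_i\|\le b$, sum $M$ and predictable covariation $V$. Let $G\sim N(0,\Sigma)$ for any nonrandom covariance matrix $\Sigma$. For $\delta>0$, put*
$$\Delta=\log(ed)\Big\{b+\sqrt{\delta\log(e+Nb^2/\delta)}\Big\}.$$
*There is a universal constant $C$ such that, for all $x\in\mathbb R^d$ and $s>0$,*
$$\mathbb P\{\max(x+M)>s\}\le\mathbb P\{\max(x+G)>0\}+\frac{C\Delta}s+\mathbb P(\|V-\Sigma\|>\delta).\tag{2}$$
*The same holds with $M$ and $G$ exchanged. If $\|V-\Sigma\|\le\delta$ almost surely, then also*
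$$|\mathbb E\max(x+M)-\mathbb E\max(x+G)|\le C\Delta.$$

A classical proof would smooth the maximum by a Gaussian vector carrying the part of $\Sigma$ that the martingale has not yet used. Here that part may be indefinite. We split it into a covariance matrix and an entrywise small error, and apply the error through a truncated heat series. The result is almost independent of the split, so the split can be revised as the martingale evolves.

For the second term, put $\|f\|_j^2=n_j^{-1}\sum_{i\le n_j}\sum_af(a,W_i)^2$.

**Assumption 3 (Entropy and convergence).** All $\bar Q_j^*$ and $\bar Q_{1,j}$ belong to a nonrandom class of $[0,1]$-valued functions whose supremum-norm covering numbers satisfy
$$\mathcal J(\rho):=\int_0^\rho\sqrt{\log(1+N_\infty(u))}\,du<\infty.$$
Moreover, $\mathbb P(\max_j\|\bar Q_j^*-\bar Q_{1,j}\|_j\le\rho_n)\to1$.

**Theorem 2 (Uniform equicontinuity).** *Under Assumptions 1 and 3, $\|M_2\|=O_P\{\mathcal J(\rho_n)+\rho_n\sqrt L\}$.*

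Collect the errors in
$$\varepsilon_n=\frac L{\sqrt n}+L\sqrt{\delta_n\log(e/\delta_n)}+\rho_n\sqrt L+\mathcal J(\rho_n).$$
Under Assumption 2′, replace the second term by $\eta_n\sqrt L$.

**Theorem 3 (Joint asymptotic normality of TMLE).** *Suppose Assumptions 1 and 3 hold, together with Assumption 2 or 2′. Let $G\sim N(0,\Sigma)$.*

*(a) If $\mathbb E\min_a\operatorname{Var}(Y\mid a,W)\ge\nu$ for a constant $\nu>0$, and $\varepsilon_n\to0$, then $d_K(U,G)\to0$.*

*(b) If the diagonal of $\Lambda\Sigma\Lambda^\top$ is bounded away from zero, and $\sqrt L\,\varepsilon_n\to0$, then $d_K(\Lambda U,\Lambda G)\to0$.*

**Corollary 1 (Exact simultaneous coverage).** *Suppose also that every $\bar Q_{1,j}$ equals $\bar Q_0$. Under (a) with $\Lambda=I$, or under (b),*
$$\mathbb P\big\{|(\Lambda U)_k|\le\hat c\,\hat\sigma_k\text{ for all }k\big\}\to1-\alpha.$$

In particular, the interval for a design selected from the data by any rule has asymptotic coverage at least $1-\alpha$. When $J$ is polynomial in $n$, any polynomial rates for $\delta_n$, $\rho_n$ and $\mathcal J(\rho_n)$ suffice. Under Assumption 2′ with a fixed regression class, rates $\eta_n,\rho_n=O(n^{-1/4})$ give part (a) throughout $L=o(\sqrt n)$.

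**The case $J=1$.** Assumption 5 of Zhang et al. concerns conditional variances that also condition on $W_i$. Their average differs from $V$ by an average of bounded martingale differences, so it gives our Assumption 2 with some $\delta_n\to0$. Since $e^x-x-1\ge x^2/2$ for $x\ge0$, their Assumptions 4, 6 and 7 give our Assumptions 1 and 3 with $\rho_n+\mathcal J(\rho_n)\to0$. Their Theorem 5 is thus part (b) with $J=1$ and $\Lambda=1$. Their Highly Adaptive Lasso alternative serves there to verify the same conditions.

## 4 Sharpness

**Proposition 1 (Library size).** *There is a non-adaptive trial, with a correct initial regression and $V=\Sigma$, that satisfies Assumptions 1–3 and the variance conditions of Theorem 3. It has $\varepsilon_n\asymp L/\sqrt n$ in the two regimes below, and for every $c>0$:*

*(a) if $L\sim cn^{1/2}$, then $\liminf d_K(U,G)>0$;*

*(b) if $L\sim cn^{1/3}$, then $\liminf d_K(\Lambda U,\Lambda G)>0$, where $\Lambda$ contrasts each design with a reference design.*

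**Proposition 2 (Variance completion can be impossible).** *There is a library of $J=n^3$ surrogate-guided designs that satisfies Theorem 3(a) under Assumption 2, with $\delta_n=O(n^{-1/3}\sqrt{\log n})$, and has the following property. Any nonrandom matrices $\Sigma'$ with $\mathbb P(V\preceq\Sigma')>11/12$ satisfy $\max_j\Sigma'_{jj}\to\infty$.*

Some rate of stabilization is necessary. Take $J\to\infty$ copies of one fixed design in a non-adaptive trial, and let $\Sigma=V+\delta_nI$. Then $\max(G)$ is shifted by $\{1+o_P(1)\}\sqrt{2\delta_n\log J}$, so the conclusion of part (a) requires $\delta_nL\to0$. Our sufficient condition on $\delta_n$ is $\delta_nL^2\log(eL)\to0$. We have not closed this gap.

## 5 Conclusions

The TMLEs used to evaluate adaptive designs admit a joint Gaussian approximation over exponentially large libraries, and their conditional covariances need to stabilize only entrywise. The admissible library size is determined exactly, and it is larger for values than for contrasts.

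Stabilization remains an assumption, as it is in Zhang et al. (2024), and we do not verify it for their selection rule. Exactness of the bootstrap also requires a consistent outcome regression, although Theorem 3 under Assumption 2 does not. The main open question is whether the stabilization term in Theorem 1 can be reduced to order $\sqrt{\delta\log(ed)}$, its size when two Gaussian vectors are compared.

## References

- Belloni, A. and Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N. and van der Laan, M. (2021). Post-contextual-bandit inference. arXiv:2106.00418.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.* 53.
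- Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. *Proc. Sixth Berkeley Symp.*
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
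- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.
- Imbens, G., Masoero, L., Rakhlin, A., Richardson, T. S. and Vijaykumar, S. (2026). Demonstration experiments. arXiv:2603.06941.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Saulis, L. and Statulevičius, V. (1991). *Limit Theorems for Large Deviations*. Kluwer.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
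- Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
- Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
- Zhang, W., Hudson, A., Petersen, M. and van der Laan, M. (2024). An online meta-level adaptive design framework with targeted learning inference: applications to evaluating and utilizing surrogate outcomes in adaptive designs. arXiv:2408.02667.
- Zhang, W. and van der Laan, M. (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.

## Appendix A. Gaussian Approximation for a General Martingale

### A.1 Setup

Write $\partial_u$ for the derivative in direction $u$. For symmetric $E$, positive semidefinite $P$ and standard normal $Z$, define
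$$\mathcal D_E=\tfrac12\sum_{k,l}E_{kl}\partial_k\partial_l,\qquad \mathsf S_Pf(x)=\mathbb Ef(x+P^{1/2}Z).$$
Along a segment $P_t$ of positive semidefinite matrices, Gaussian interpolation gives $\partial_t\mathsf S_{P_t}f=\mathsf S_{P_t}\mathcal D_{\dot P_t}f$.

**Definition A.1.** Let $f$ be smooth and convex, with $f-\max$ bounded and each derivative of positive order bounded. Put $p=\nabla f$. We call $f$ *$\gamma$-regular* if $\sum_jp_j=1$ and, for all $j$ and all $\|u\|\le1/\gamma$:

- (R1) $p_j+\partial_up_j$ is positive and log-concave;
- (R2) $|\partial_u^2p_j|\le p_j$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\mathsf S_P$ preserves $\gamma$-regularity.

### A.2 Smoothing with an Indefinite Matrix

For $\beta>0$ and an integer $r\ge1$, put
$$F(x)=\beta^{-1}\log\sum_je^{\beta x_j},\qquad F_E=\sum_{k=0}^r\frac{\mathcal D_E^kF}{k!}.$$

**Lemma A.1.** *Suppose $\|E\|,\|E'\|\le1/(80r\beta^2)$.*

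*(i) $F_E$ is $32\beta$-regular, and $|F_E-\max|\le\log(ed)/\beta$.*

*(ii) If $P,P'\succeq0$ and $P+E=P'+E'$, then $|\mathsf S_PF_E-\mathsf S_{P'}F_{E'}|\le2\beta e^{-r}\|E-E'\|$.*

*Proof.* By scaling, take $\beta=1$. Let $s=\nabla F$. The variance of the entries of $u$ under the weights $s$ is
$$\sigma^2(u):=\partial_u^2F=-\partial_u^2\log s_j.$$
Let $\mathcal P(m,K)$ be the set of functions $\sum a_{j_1\dots j_m}s_{j_1}\cdots s_{j_m}$ with constant coefficients bounded in absolute value by $K$. For a monomial $\mu=s_{j_1}\cdots s_{j_m}$,
$$\partial_u\mu=\sum_k\mu s_k\sum_{a\le m}(u_{j_a}-u_k),\qquad
\partial_u^2\mu=\mu\Big[\Big\{\sum_{a\le m}(u_{j_a}-\langle s,u\rangle)\Big\}^2-m\sigma^2(u)\Big].$$
The monomials of degree $m$ form a product probability measure. The second formula therefore gives
$$|\psi|\le K,\qquad|\partial_u^2\psi|\le2mK\sigma^2(u)\qquad\text{for }\psi\in\mathcal P(m,K).\tag{3}$$

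In the first formula, each coefficient is a linear form in $u$ of $\ell_1$ norm at most $2m$. Applying that formula once or twice shows that:

- $\partial_u$ maps $s_j\mathcal P(m,K)$ into $s_j\mathcal P(m+1,\,2(m+1)\|u\|K)$;
- $\mathcal D_E$ maps $s_j\mathcal P(m,K)$ into $s_j\mathcal P(m+2,\,2(m+1)(m+2)\|E\|K)$;
- $\mathcal D_E$ maps $\mathcal P(m,K)$ into $\mathcal P(m+2,\,2m(m+1)\|E\|K)$.

Also $\mathcal D_EF\in\mathcal P(2,\|E\|)$. Put $\theta=1/20$. For $k\le r$ we have $(2\|E\|)^k(2k)!/k!\le(4r\|E\|)^k\le\theta^k$. Consequently, for $1\le k\le r$,
$$\mathcal D_E^kF/k!\in\mathcal P(2k,\theta^k),\qquad \partial_j\mathcal D_E^kF/k!\in s_j\mathcal P(2k,\theta^k).\tag{4}$$

(i) By (3) and (4), $|F_E-F|\le1$, which gives the stated bound because $0\le F-\max\le\log d$. Convexity follows from
$$\partial_u^2F_E\ge\Big(1-\sum_{k\ge1}4k\theta^k\Big)\sigma^2(u)\ge0.$$
The gradient sums to one because $s$ is invariant under common shifts.

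Let $\|u\|\le1/32$. Then $(1+\partial_u)\partial_jF_E=s_j(1+\psi)$, where $\psi$ is a sum of members of classes $\mathcal P(m,K)$ with $m\ge1$ and
$$\sum mK\le\sum_{k\ge1}2k\theta^k+\frac1{16}\sum_{k\ge0}(2k+1)^2\theta^k<\frac14 .$$
By (3), $|\psi|\le1/4$ and $|\partial_z^2\psi|\le\sigma^2(z)/2$ for every $z$. Hence
$$\partial_z^2\log\{s_j(1+\psi)\}\le-\sigma^2(z)+\tfrac23\sigma^2(z)\le0,$$
which proves (R1). Condition (R2) follows from
$$|\partial_u^2\partial_jF_E|\le s_j\|u\|^2\sum_{k\ge0}4(2k+1)(2k+2)\theta^k\le\tfrac34s_j\le\partial_jF_E .$$

(ii) Put $D=E'-E$, $E_t=E+tD$ and $P_t=P-tD$. The operators commute, so the derivative telescopes:
$$\partial_t\,\mathsf S_{P_t}F_{E_t}=-\mathsf S_{P_t}\mathcal D_D\mathcal D_{E_t}^rF/r!.$$
By (4), its absolute value is at most $4r(2r+1)\theta^r\|D\|\le2e^{-r}\|D\|$. Integrate over $t\in[0,1]$. ∎

### A.3 One Martingale Step

For $\gamma$-regular $f$, define the Fisher information $I(u)=I(x;u)=\sum_j(\partial_up_j)^2/p_j$.

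**Lemma A.2.** *For all $u$ and $z$,*
$$\sum_j|\partial_u^2p_j|\le2I(u),\qquad \sum_j\frac{(\partial_u\partial_zp_j)^2}{p_j}\le6\gamma^2\|z\|^2I(u),\tag{5}$$
$$|\partial_zI(u)|\le6\gamma\|z\|I(u),\qquad\sum_j|\partial_u^2\partial_zp_j|\le44\gamma\|z\|I(u).\tag{6}$$

*Proof.* Let $\ell_j=\log p_j$. Positivity in (R1), applied in opposite directions, gives $|\partial_z\ell_j|\le\gamma\|z\|$. Log-concavity and (R2) then give $0\le-\partial_z^2\ell_j\le2\gamma^2\|z\|^2$.

The quantities $\partial_u^2p_j=p_j\{(\partial_u\ell_j)^2+\partial_u^2\ell_j\}$ sum to zero. Hence $\sum_jp_j|\partial_u^2\ell_j|=I(u)$, and the first bound follows. This argument applies to any positive log-concave functions that sum to one.

Concavity gives $(\partial_u\partial_z\ell_j)^2\le|\partial_u^2\ell_j||\partial_z^2\ell_j|$. Therefore
$$(\partial_u\partial_zp_j)^2/p_j\le2p_j\big\{(\partial_u\ell_j)^2(\partial_z\ell_j)^2+|\partial_u^2\ell_j||\partial_z^2\ell_j|\big\}.$$
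Summing proves the second bound. Differentiating $I$ and using Cauchy–Schwarz proves the third, since $2\sqrt6+1<6$.

For the last bound, take $\|z\|=1/(2\gamma)$ by homogeneity. The functions $q_j=p_j+\partial_zp_j\ge p_j/2$ are log-concave and sum to one. Thus
$$\sum_j|\partial_u^2q_j|\le2\sum_j(\partial_uq_j)^2/q_j\le8\big(1+\tfrac64\big)I(u)=20I(u).$$
Subtracting $\partial_u^2p_j$ gives the bound $22I(u)$, as required. ∎

For probability vectors, let $h^2(q,q')=\sum_j(\sqrt{q_j}-\sqrt{q_j'})^2$. In the next two lemmas, $f$ is $\gamma$-regular, $X$ is centered with covariance $v$, $\|X\|\le b$, and $\gamma b\le1/100$.

**Lemma A.3.** *For every $x$ and every probability vector $q$,*
$$|\mathbb Ef(x+X)-\mathsf S_vf(x)|\le2b\,\mathbb Eh^2\big(\nabla f(x+X),q\big).$$

*Proof.* Put $\bar I=\mathbb EI(x;X)$. By (6), $I(x+tX;X)\le e^{0.06}I(x;X)$ for $t\in[0,1]$. Since $\partial_X^3f=\sum_jX_j\partial_X^2p_j$, Taylor's formula and (5) give
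$$|\mathbb Ef(x+X)-f(x)-\mathcal D_vf(x)|\le\tfrac13e^{0.06}b\bar I\le0.36\,b\bar I.\tag{7}$$

Next let $f_t=\mathsf S_{tv}f$, and define $\bar I_t$ from $f_t$ in the same way. Let $X'$ be an independent copy of $X$. Writing $p$ and $\ell$ for the quantities attached to $f_t$, we have
$$\partial_t\bar I_t=\mathbb E\sum_j\Big\{\partial_X\ell_j\,\partial_X\partial_{X'}^2p_j-\tfrac12(\partial_X\ell_j)^2\partial_{X'}^2p_j\Big\}\le45\gamma^2b^2\bar I_t.$$
Thus $\bar I_t\le e^{0.0045}\bar I$ on $[0,1]$. By (6) again, $|\partial_t^2f_t|=\frac14|\mathbb E\partial_X^2\partial_{X'}^2f_t|\le11\gamma b^2\bar I_t$. It follows that
$$|\mathsf S_vf(x)-f(x)-\mathcal D_vf(x)|\le0.06\,b\bar I.\tag{8}$$

Finally, return to $f$ and put $\phi=(\sqrt{p_j})_j$. In Euclidean norm, $|\partial_u\phi|_2=\frac12\sqrt{I(u)}$, and (5) gives $|\partial_u^2\phi|_2\le\frac32\gamma\|u\|\sqrt{I(u)}$. Hence
$$|\phi(x+X)-\phi(x)-\partial_X\phi(x)|_2\le0.01\sqrt{I(x;X)}.$$
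The linear term has mean zero and second moment $\bar I/4$. The triangle inequality in $L^2$ therefore gives $\mathbb Eh^2(\nabla f(x+X),q)\ge0.49^2\bar I$. Combining this with (7) and (8) completes the proof. ∎

We now absorb this error into an entropy term. For $q$ in the open probability simplex, let $H(q)=-\sum_jq_j\log q_j$, and define
$$f^\circ(q)=\inf_y\{f(y)-\langle q,y\rangle\},\qquad f^\pm(x)=\sup_q\{\langle q,x\rangle+f^\circ(q)\pm4bH(q)\}.$$
By convexity, the supremum without the entropy term equals $f(x)$. Hence
$$f-4b\log d\le f^-\le f\le f^+\le f+4b\log d.\tag{9}$$
The maps $f\mapsto f^\pm$ do not increase uniform distances. If $Q$ is a random probability vector with mean $q$, the bound of $h^2$ by the Kullback–Leibler divergence gives
$$\mathbb Eh^2(Q,q)\le H(q)-\mathbb EH(Q).\tag{10}$$

**Lemma A.4.** *$\mathbb Ef^+(x+X)\le(\mathsf S_vf)^+(x)$ and $\mathbb Ef^-(x+X)\ge(\mathsf S_vf)^-(x)$.*

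*Proof.* We first show that, for all $w$ and $q$,
$$f^\circ(q)\le f(w)-\langle q,w\rangle-4b\,h^2(q,\nabla f(w)).\tag{11}$$
Condition (R1) gives $\sum_k|\partial_kp_j|\le\gamma p_j$. By symmetry of the Hessian, $\partial_u^2f\le\gamma\sum_jp_ju_j^2$. So for $\|u\|\le1/\gamma$ and $p=\nabla f(w)$,
$$f(w+u)\le f(w)+\langle p,u\rangle+\frac{e\gamma}2\sum_jp_ju_j^2 .$$
Choose $u_j=(q_j-p_j)/\{e\gamma(q_j+p_j)\}$ and take $y=w+u$ in the definition of $f^\circ$. This yields
$$f^\circ(q)\le f(w)-\langle q,w\rangle-\frac1{2e\gamma}\sum_j\frac{(q_j-p_j)^2}{q_j+p_j}.$$
The sum is at least $h^2(q,p)$, and $1/(2e\gamma)\ge4b$. This proves (11).

*Upper bound.* Let $Q=Q(X)$ attain the supremum defining $f^+(x+X)$ to within $\epsilon$. It can be chosen finitely valued, because $X$ is bounded and the functions involved are 1-Lipschitz. Put $q=\mathbb EQ$. For any $y$, Lemma A.3 and the triangle inequality give
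$$\mathbb Ef(y+X)\le\mathsf S_vf(y)+4b\,\mathbb Eh^2(Q,\nabla f(y+X))+4b\,\mathbb Eh^2(Q,q).$$
Apply (11) with $w=y+X$, then this bound, then (10). We obtain
$$\mathbb E\{\langle Q,x+X\rangle+f^\circ(Q)+4bH(Q)\}\le\langle q,x\rangle+\mathsf S_vf(y)-\langle q,y\rangle+4bH(q).$$
Take the infimum over $y$ and let $\epsilon\to0$.

*Lower bound.* Fix $q$. The function $y\mapsto\mathbb Ef(y+X)-\langle q,y\rangle$ is invariant under common shifts. Up to a constant, it is at least $(\min_jq_j)(\max_jy_j-\min_jy_j)$, so it has a minimizer $y$. Then $Q=\nabla f(y+X)$ has mean $q$, and convexity gives $f^\circ(Q)=f(y+X)-\langle Q,y+X\rangle$. By Lemma A.3 and (10),
$$\begin{aligned}\mathbb Ef^-(x+X)&\ge\langle q,x-y\rangle+\mathbb Ef(y+X)-4b\,\mathbb EH(Q)\\&\ge\langle q,x\rangle+(\mathsf S_vf)^\circ(q)-4bH(q).\end{aligned}$$
Take the supremum over $q$. ∎

### A.4 Proof of Theorem 1

Let $v_i=\mathbb E(X_iX_i^\top\mid\mathcal F_{i-1})$, $R_i=\Sigma-\sum_{l\le i}v_l$ and $\Omega_0=\{\|V-\Sigma\|\le\delta\}$.

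**Step 1: Stopping.** Let $\mathcal K$ be the closed set of symmetric matrices within entrywise distance $\delta$ of a positive semidefinite matrix. For $R\in\mathcal K$, let $\pi(R)$ be the positive semidefinite matrix of least Frobenius norm within that distance.

The events $\{R_i\in\mathcal K\}$ are predictable and decrease in $i$, and all of them occur on $\Omega_0$. In Steps 2 and 3, replace $X_i$ by $X_i1\{R_i\in\mathcal K\}$ and redefine $v_i$ and $R_i$ accordingly. Denote the new partial sums by $M_i'$. Now $R_i\in\mathcal K$ always, and $M'_N=M$ on $\Omega_0$.

**Step 2: Splitting the remaining covariance.** Start from $P_0=\Sigma$ and $E_0=0$. If $\|E_{i-1}-v_i\|\le2\delta$, put $P_i=P_{i-1}$ and $E_i=E_{i-1}-v_i$. Otherwise *reset*, by putting $P_i=\pi(R_i)$ and $E_i=R_i-P_i$. These matrices are predictable and satisfy
$$R_i=P_i+E_i,\qquad P_i\succeq0,\qquad\|E_i\|\le2\delta.$$

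Initially and after each reset, $\|E_i\|\le\delta$. The next reset therefore requires $\sum_l\|v_l\|$ to grow by more than $\delta$, so there are at most $Nb^2/\delta$ resets. A reset changes $E$ by at most $3\delta$, and any other step changes it by at most $b^2$. Thus
$$\sum_i\|E_i-E_{i-1}\|\le4Nb^2.\tag{12}$$

**Step 3: Telescoping.** Choose
$$r=\lceil\log(e+Nb^2/\delta)\rceil,\qquad \beta^{-1}=3200b+\sqrt{160r\delta}.$$
By Lemma A.1(i), the predictable functions $f_i=\mathsf S_{P_i}F_{E_i}$ are $32\beta$-regular, and $32\beta b\le1/100$. Since $(P_i+v_i)+E_i=P_{i-1}+E_{i-1}$, Lemmas A.4 and A.1(ii) give
$$\begin{aligned}\mathbb E\{f_i^+(x+M_i')\mid\mathcal F_{i-1}\}&\le(\mathsf S_{P_i+v_i}F_{E_i})^+(x+M'_{i-1})\\&\le f_{i-1}^+(x+M'_{i-1})+2\beta e^{-r}\|E_i-E_{i-1}\|.\end{aligned}$$
The reverse inequalities hold for $f_i^-$, with the error subtracted. Summing, and using (9) and (12),
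$$|\mathbb Ef_N(x+M'_N)-f_0(x)|\le4b\log d+8\beta e^{-r}Nb^2\le4b\log d+\beta^{-1}.$$

Let $\tilde M=M'_N+P_N^{1/2}Z$, with $Z$ an independent standard normal vector. This vector is centered, and Lemma A.1(i) gives
$$\sup_x|\mathbb E\max(x+\tilde M)-\mathbb E\max(x+G)|\le C\Delta.\tag{13}$$
On $\Omega_0$ we have $\|P_N\|\le3\delta$. Hence
$$\mathbb E\big(\|\tilde M-M\|\,1_{\Omega_0}\big)\le\sqrt{6\delta\log(2d)}\le C\Delta.\tag{14}$$
These two bounds prove the assertion about expectations.

**Step 4: Probabilities.** Append a zero coordinate to $M$ and $G$, and apply Steps 1–3 in dimension $d+1$. Put
$$\tilde T=\max_{j\le d}(x_j+\tilde M_j)-\tilde M_{d+1},\qquad T_G=\max_{j\le d}(x_j+G_j).$$
Since $\tilde M_{d+1}$ is centered, (13) implies $|\mathbb E(\tilde T-t)_+-\mathbb E(T_G-t)_+|\le C\Delta$ for all $t$. For any integrable $T$,
$$\mathbb P(T>s/2)\le\frac{\mathbb ET_+-\mathbb E(T-s/2)_+}{s/2}\le\mathbb P(T>0).$$
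Thus $\mathbb P(\tilde T>s/2)\le\mathbb P(T_G>0)+C\Delta/s$, and likewise with the two variables exchanged. By (14) and Markov's inequality, $\tilde T$ is within $s/2$ of $\max_{j\le d}(x_j+M_j)$, except with probability at most $\mathbb P(\Omega_0^c)+C\Delta/s$. This proves (2) in both directions. ∎

## Appendix B. Proofs for Adaptive Designs

Constants may now depend on $\zeta$, $\kappa$ and the variance lower bounds.

**Proof of Theorem 2.** Condition on all covariates. For fixed $f$ and $f'$, the variables $\xi_{ij}(f)-\xi_{ij}(f')$ remain martingale differences, because future covariates are independent of the past. They are bounded by $2\zeta^{-1}\max_a|f-f'|(a,W_i)$. By Azuma's inequality, the process $n_j^{-1/2}\sum_{i\le n_j}\xi_{ij}(f)$ has sub-Gaussian increments with respect to $C\|\cdot\|_j$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) now applies. With probability at least $1-2e^{-u^2}$, the oscillation of this process over the members of the class with $\|f-\bar Q_{1,j}\|_j\le\rho_n$ is at most $C\{\mathcal J(\rho_n)+u\rho_n\}$. Take $u^2=L+t$ with $t$ a large constant, and sum over $j$. ∎

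**Proof of Theorem 3.**

*The martingale.* Under Assumption 2, take $X_i=X_i^0$. Under Assumption 2′, take
$$X_{ij}=1\{i\le n_j\}\,n_j^{-1/2}\frac{\tilde g_{j,i}}{\sqrt{g_{0,i}\tilde g_{0,i}}}(A_i\mid W_i)\,\{Y_i-\bar Q_0(A_i,W_i)\}.$$
This array has covariation exactly $\Sigma$, so in that case we set $\delta_n=n^{-2}$. The martingale differences $X^0_{ij}-X_{ij}$ are bounded by $C/\sqrt n$. With probability tending to one, their predictable variation is at most $C\eta_n^2$ for all $j$.

Apply the inequality of Freedman (1975) to these differences and to their centered squares, with a union bound over $j$. Under either assumption, we obtain
$$\Big\|\sum_i(X_i^0-X_i)\Big\|=O_P(\varepsilon_n),\qquad\max_j\sum_i(X^0_{ij}-X_{ij})^2=O_P(\varepsilon_n^2/L).\tag{15}$$
Put $M=\sum_iX_i$. By Theorem 2, $\|U-M\|=O_P(\varepsilon_n)$. Also $\|X_i\|\le C/\sqrt n$, so $\Delta\le C\varepsilon_n$ in each use of Theorem 1 below.

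*Passing to rectangles.* Write $\bar Z=(Z,-Z)$. Say that $Z\approx Z'$ if, whenever $s_n/\varepsilon_n\to\infty$,
$$\sup_x\big[\mathbb P\{\max(x+\bar Z)>s_n\}-\mathbb P\{\max(x+\bar Z')>0\}\big]\le o(1),$$
and the same holds with $Z$ and $Z'$ exchanged. This relation is transitive, and it holds when $\|Z-Z'\|=O_P(\varepsilon_n)$. Suppose that $Z\approx Z'$, that $a_n\varepsilon_n\to0$, and that
$$\mathbb P\{0\le\max(x+\bar Z')\le s\}\le a_ns\quad\text{for all }x\text{ and all }s>0.\tag{16}$$
Taking $s_n=\sqrt{\varepsilon_n/a_n}$ then gives $d_K(Z,Z')\to0$.

*Part (b).* Theorem 1, applied to $(\Lambda X_i,-\Lambda X_i)$ with tolerance $4\delta_n$, gives $\Lambda U\approx\Lambda M\approx\Lambda G$. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that a Gaussian vector in $\mathbb R^d$, with variances bounded below, satisfies (16) with $a_n=C\sqrt{\log(ed)}$. Here this is at most $C\sqrt L$.

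*Part (a).* Under Assumption 2, adjoin the martingale coordinate
$$X_{i0}=n^{-1/2}1\{i\le n\}\{Y_i-\bar Q_0(A_i,W_i)\}.$$
The enlarged covariation is positive semidefinite, with $\nu\le V_{00}\le1/4$ and
$$V_{0j}=\frac1{\sqrt{nn_j}}\sum_{i\le n}\int\sum_ag_{j,i}(a\mid w)\operatorname{Var}(Y\mid a,w)\,dQ_W(w)\ge\frac\nu{\sqrt\kappa}.$$
Taking a Schur complement shows that $V\succeq cc^\top$, where $c_j=V_{0j}/\sqrt{V_{00}}\ge2\nu/\sqrt\kappa$.

For large $n$, fix one realization $\Sigma^*$ of $V$ that has this property and satisfies $\|\Sigma^*-\Sigma\|\le\delta_n$. Under Assumption 2′, the same calculation with $\tilde g$ allows $\Sigma^*=\Sigma$.

A vector $G^*\sim N(0,\Sigma^*)$ can be written as $cZ_0+G'$, with $Z_0$ standard normal and independent of $G'$. Given $G'$, the quantity $\max(x+\bar G^*)$ is the larger of an increasing and a decreasing function of $Z_0$. Both have slopes of magnitude at least $\min_jc_j$. So $G^*$ satisfies (16) with a constant $a_n$.

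Theorem 1 with tolerance $2\delta_n$ gives $U\approx G^*$. Chatterjee (2005) shows that Gaussian vectors in $\mathbb R^d$ with equal means, and with covariances within $\delta$ entrywise, have expected maxima within $2\sqrt{\delta\log d}$. Step 4 of Appendix A.4 then gives $G\approx G^*$. Hence $d_K(U,G^*)$ and $d_K(G,G^*)$ both tend to zero. ∎

**Proof of Corollary 1.** In case (b), put $G^*=G$. Let $\sigma_k^2=\operatorname{Var}(\Lambda G^*)_k$, which is bounded away from zero. Since $\bar Q_{1,j}=\bar Q_0$, Assumption 3 and (15) give
$$\max_j\sum_i(\hat D_{ij}-X_{ij})^2=O_P(\varepsilon_n^2/L).$$
By Azuma's inequality, $\sum_i(\Lambda X_i)_k^2=\sigma_k^2+O_P(\delta_n+\sqrt{L/n})$ uniformly in $k$. Therefore $\max_k|\hat\sigma_k/\sigma_k-1|=O_P(\varepsilon_n/\sqrt L)$.

Hoeffding's inequality, given the data, yields $\|\sum_ie_i(\hat D_i-X_i)\|=O_P(\varepsilon_n)$. Both $\|M\|$ and $\|\sum_ie_iX_i\|$ are $O_P(\sqrt L)$. Let $T=\max_k|(\Lambda U)_k|/\hat\sigma_k$. Replacing $(U,\hat D_i,\hat\sigma_k)$ by $(M,X_i,\sigma_k)$ thus changes $T$ and $T^e$ by $O_P(\varepsilon_n)$.

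We now use the two-copy argument of Hoeffding (1952). Let $e'$ be an independent copy of $e$. The martingale differences $(e_iX_i,e_i'X_i)$ have block-diagonal covariation, with both blocks equal to that of $X_i$. A pair of independent copies of $\Lambda G^*$ satisfies (16) with $2a_n$.

Let $F_n$ be the continuous distribution function of $\max_k|(\Lambda G^*)_k|/\sigma_k$. Theorem 1 gives, uniformly in $t$,
$$\mathbb P(T\le t)=F_n(t)+o(1),\qquad\mathbb P(T^e\le t)=F_n(t)+o(1),$$
$$\mathbb P(T^e\le t,\ T^{e'}\le t)=F_n(t)^2+o(1).$$
Hence $\sup_t\mathbb E\{\mathbb P(T^e\le t\mid\text{data})-F_n(t)\}^2\to0$. For each small $\epsilon>0$, $\hat c$ therefore lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $F_n$ with probability tending to one. The approximation for $T$ completes the proof. ∎

## Appendix C. Proofs for Section 4

In both examples, $n_j=n$, $g_{0,i}\equiv1/2$, and the initial regression is $\bar Q_0\equiv1/2$. The targeted fit is the constant $\sum_iw_{ij}Y_i/\sum_iw_{ij}$. When $L\to\infty$ and $L=o(n)$, Azuma's inequality gives Assumption 3 for the class of constants, with $\rho_n=C\sqrt{L/n}$ and $\mathcal J(\rho_n)=O(\rho_n\sqrt{\log n})$.

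**Proof of Proposition 1.** Let $W=(\omega_1,\omega_2,\dots)$ have independent Bernoulli$(1/3)$ entries. Put $B=2A-1$ and $Y=1/2+B\epsilon$. Here $\epsilon$ is independent of $(A,W)$, and equals $1/3$ with probability $1/3$ and $-1/6$ otherwise. Thus $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^3>0$.

Design $j<J$ treats with probability $\omega_j$. The reference design $J$ treats with probability $1/3$. Then
$$w_{ij}=w_{iJ}+2B_i(\omega_{ij}-\tfrac13),\qquad j<J.$$
Take $\Sigma=V$ and $\delta_n=n^{-2}$. The Gaussian vector has the form $G_j=G_J+sN_j$ for $j<J$, where $s^2=\frac89\mathbb E\epsilon^2$ and the $N_j$ are independent standard normals, independent of $G_J$. Also $U_J$ converges in law to the nondegenerate variable $G_J$.

All denominators $\sum_iw_{ij}$ are positive, except with probability at most $J2^{-n}$. On that event, $U_j\le\sqrt n\tau$ is equivalent to
$$Z_j:=\frac2{\sqrt n}\sum_i(\omega_{ij}-\tfrac13)(\epsilon_i-\tau B_i)\le\hat w\,(\sqrt n\tau-U_J),\tag{17}$$
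where $\hat w=n^{-1}\sum_iw_{iJ}=1+O_P(n^{-1/2})$.

Condition on all $(A_i,\epsilon_i)$. Let $\tau$ depend only on these variables, with $\tau^2=O_P(n^{-1/2})$. The $Z_j$ are then i.i.d. Their standard deviation is $\hat s=s+O_P(n^{-1/2})$, and their standardized third cumulant is $\{\lambda+o_P(1)\}/\sqrt n$ for a constant $\lambda>0$.

We use Cramér's expansion (Saulis and Statulevičius, 1991, Chapters 2–3). Let $T$ be a standardized sum of $n$ independent, uniformly bounded variables with total variance of order $n$. Then, uniformly for $1\le x=o(\sqrt n)$,
$$\log\frac{\mathbb P(T>x)}{1-\Phi(x)}=\frac{x^3\,\mathbb ET^3}6+O\Big(\frac{x^4}n+\frac x{\sqrt n}\Big).$$
Define $x_J\sim\sqrt{2L}$ by $(J-1)\{1-\Phi(x_J)\}=1$. Let $p$ be the conditional probability that (17) fails.

(a) Take $\sqrt n\tau=sx_J$. The standardized threshold in (17) is $x_J-U_J/s+o_P(1)$. Therefore
$$\log\{(J-1)p\}=x_J\{U_J/s+\lambda c/3+o_P(1)\}.$$
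It follows that
$$\mathbb P\Big(\max_{j<J}U_j\le sx_J\Big)\to\mathbb P(G_J<-\lambda cs/3)<\tfrac12.$$
The corresponding Gaussian probability tends to $1/2$.

(b) Take $\sqrt n\tau=U_J+sx_J$. The standardized threshold is $x_J\{1+O_P(n^{-1/2})\}$. Hence $(J-1)p\to\mu:=\exp\{\lambda(2c)^{3/2}/6\}>1$ in probability, and
$$\mathbb P\Big\{\max_{j<J}(U_j-U_J)\le sx_J\Big\}\to e^{-\mu}.$$
The corresponding Gaussian probability tends to $e^{-1}$. ∎

**Proof of Proposition 2.** Let $W$ be uniform on $m=\lceil n^{2/3}\rceil$ strata, and let $Y$ be an independent Bernoulli$(1/2)$ variable. Each participant reports $J$ surrogates before the next one arrives. The surrogates are uniform on $[-1,1]$ and independent of each other and of $(W,A,Y)$.

Let $\theta_{jw}(i)$ be the sign of $\sum_{l<i:\,W_l=w}(2A_l-1)S_{lj}$, with the sign of an empty sum equal to zero. Design $j$ uses $g_{j,i}(1\mid w)=1/2+\theta_{jw}(i)/4$. Direct calculation gives
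$$V=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{16}\Gamma,\qquad\Gamma=\frac1{mn}\sum_{i,w}\theta_{\cdot w}(i)\theta_{\cdot w}(i)^\top.$$

Given the covariates, each off-diagonal entry of $\Gamma$ is an average of $m$ independent symmetric variables in $[-1,1]$. The diagonal entries are all equal, and $1-\Gamma_{jj}$ is nonnegative with mean at most $m/n$. Hoeffding's and Markov's inequalities give Assumption 2 with $\Sigma=\frac14\mathbf 1\mathbf 1^\top+\frac1{16}I$ and $\delta_n=C\sqrt{L/m}$. Thus $\varepsilon_n\to0$.

Now suppose $\mathbb P(V\preceq\Sigma')>11/12$. By adding an arbitrarily small multiple of $I$, we may assume $\Sigma'$ has an inverse $K$. The vector $\theta=\theta_{\cdot W_1}(2)$ is uniform on $\{-1,1\}^J$, and $V\succeq\theta\theta^\top/(16mn)$. So $\theta^\top K\theta\le16mn$ whenever $V\preceq\Sigma'$.

Since $\mathbb E(\theta^\top K\theta)^2\le3(\operatorname{tr}K)^2$, the Paley–Zygmund inequality gives $\mathbb P(\theta^\top K\theta\ge\frac12\operatorname{tr}K)\ge1/12$. The two events must intersect, so $\operatorname{tr}K\le32mn$. Finally,
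$$\max_j\Sigma'_{jj}\ge\frac{\operatorname{tr}\Sigma'}J\ge\frac J{\operatorname{tr}K}\ge\frac J{32mn}\to\infty.\qquad∎$$
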